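# The Stochastic Bit Complexity of Bounded-Drift Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic computer returns single random bits whose means are entries of the drift of a stochastic differential equation (SDE). We ask how many such bits are needed to sample, at time one, a $d$-dimensional SDE with unit additive noise and an arbitrary measurable drift with entries in $[-1,1]$. Only drift queries are counted. At an accuracy of $(\log d)^{-2}$ nats of relative entropy per dimension, the worst-case answer is $d^{3/2}$, up to logarithmic factors. The upper bound comes from a random walk on a renewal time grid. The lower bound holds even for smooth drifts and exact real-valued entries. Up to logarithms, every method that evaluates whole drift vectors needs $d^2$ entries, and every method with polynomially many queries needs $d$ sequential rounds. The same lower bounds hold at total variation error $1/2$, while $O(d^{5/3}\log^2(d/\varepsilon))$ bits suffice on average for total variation error $\varepsilon$. The polynomial advantage therefore persists in total variation, where the exact exponent remains open.

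## I. Introduction

Simulating a high-dimensional SDE is the central computation in diffusion models, molecular dynamics and Bayesian sampling. Its cost is usually dominated by the drift, which standard integrators compute in full at every step.

Duffield, Aifer, Melanson, Belateche and Coles [1] proposed a different interface. In their lattice random walk (LRW), the drift only sets the bias of a coin. Such coins are the native output of stochastic computing hardware, so the drift never has to be computed as a number. They proved weak order one and gave a fast protocol for linear drifts. They also anticipated large speedups for nonlinear models, and described SDE simulation as inherently sequential.

This raises a basic question. For a general nonlinear drift, can a simulation driven by single bits beat *every* integrator that evaluates the drift vector, and by how much? A comparison with Euler–Maruyama cannot decide this, since it says nothing about better integrators or better uses of the bits.

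We answer the question in the query model, for unit additive noise, unit time and drift entries in $[-1,1]$. The following worst-case statements ignore logarithmic factors and refer to an accuracy of $(\log d)^{-2}$ nats per dimension.

- **$d^{3/2}$ bits suffice**, with no continuity assumption on the drift.
- **$d^{3/2}$ queries are necessary**, even if each returns a drift entry with infinite precision.
- **Vector methods need $d^2$ entries**, whatever their order, adaptivity or use of rejection sampling.
- **Simulation takes $d$ sequential rounds**, even with polynomially many parallel queries.

In total variation the lower bounds are unchanged, and our upper bound is $d^{5/3}$. We also show that a lazy implementation of the binary LRW samples that chain with the optimal number of queries, up to a factor $O(\log d)$, when the number of steps is a power of two between $32$ and a constant times $d/\log^2 d$.

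Section II gives the scheme and the main theorems, and Section III compares them with earlier work. Section IV draws the consequences for stochastic computing, and Section V discusses limitations. The main proofs are in the appendices.

## II. Lazy Random Walk

Let $\mathcal F_d$ be the set of Borel functions $f:\mathbb R^d\times[0,1]\to[-1,1]^d$. For $f\in\mathcal F_d$, the equation
$$
dX_t=f(X_t,t)\,dt+dW_t,\qquad X_0=0, \tag{1}
$$
has a weak solution that is unique in law, by Girsanov's theorem. Write $P_f$ for the law of $X_1$. Throughout, $c$ and $C$ denote positive absolute constants.

A *query* is a triple $(i,x,t)$. We compare three kinds of access.

- A *bit query* returns a fresh random sign with mean $f_i(x,t)$.
- An *entry query* returns the real number $f_i(x,t)$, and so can simulate a bit query.
- A *vector evaluation* returns $f(x,t)$ and counts as $d$ entry queries.

A *sampler* is a randomised algorithm that issues queries in nonempty rounds, choosing each round from the answers to earlier rounds. It outputs a point whose law we denote by $\widehat P_f$. Other computation is free.

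We measure error by total variation (TV) or by $\mathrm{KL}(P_f\|\widehat P_f)/d$. The latter is the excess negative log-likelihood per dimension, a standard score for generative models. Expected cost is unsuitable for this score, since running an expensive sampler only with probability $1/d$ adds at most $\log d$ to the divergence. We therefore say that a sampler has *budget* $(Q,K)$ if, for every $f\in\mathcal F_d$, it exceeds $Q$ queries or $K$ rounds with probability at most $e^{-d}$.

### A. The Scheme

The binary LRW with $N$ steps moves each coordinate by $\pm N^{-1/2}$, using a sign with mean $N^{-1/2}f_i$. This sign can be drawn lazily: request a drift bit with probability $N^{-1/2}$, and otherwise toss a fair coin. The whole walk then uses $d\sqrt N$ bits on average.

A fixed lattice cannot handle every measurable drift, because it only visits a null set. We keep the lazy signs and randomise the step lengths and times.

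Choose $\beta\in(0,1/2]$ and split $[0,1]$ into stages of equal length $H$. For a standard normal variable $z$, put $\gamma=\mathbb E[z\tanh(\beta z)]$. A *gap* is a random variable $s$ with
$$
\mathbb P(s>u)=\bar F(u):=\exp(-2\sqrt u/\gamma). \tag{2}
$$
Each stage proceeds as follows.

1. Lay independent gaps end to end, *backwards* from the end of the stage. Their left endpoints inside the stage are the *nodes*.
2. Move by a Brownian increment from the start of the stage to the earliest node, or to the end of the stage if there is no node.
3. Visit the nodes in increasing order. At a node $t$, with current state $x$ and following gap $s$, draw independent standard normals $z_1,\dots,z_d$. Update all coordinates at once by
$$
x_i\leftarrow x_i+\sqrt s\,|z_i|\,\xi_i. \tag{3}
$$
Independently for each $i$, the sign $\xi_i$ is a bit queried at $(i,x,t)$ with probability $\tanh(\beta|z_i|)$, and is a fair coin otherwise.

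The mean of the increment (3) is $\gamma\sqrt s\,f$, and the hazard rate of (2) is $1/(\gamma\sqrt s)$. Their product is $f$ at every gap length. Because of this, the scheme reproduces the entire Duhamel expansion of (1), however rough the drift is. The only error comes from the nonlinear part of the one-step likelihood ratio.

### B. Convergence

**Theorem 1 (Relative entropy).** *Let $d\ge1$ and $0<\varepsilon\le1/2$. There are $\beta$ and $H$, depending only on $d$ and $\varepsilon$, for which the scheme satisfies*
$$
\mathrm{KL}(P_f\|\widehat P_f)+\mathrm{KL}(\widehat P_f\|P_f)\le\varepsilon d\qquad\text{for every }f\in\mathcal F_d .
$$
*It uses bit queries, with budget*
$$
Q\le C\,d^{3/2}\varepsilon^{-1/4}\sqrt{\log(1/\varepsilon)},\qquad K\le C\,d\,\varepsilon^{-1/2}\log(1/\varepsilon).
$$

*Proof.* See Appendices A and B. ∎

The error of each stage is small and has an explicit expansion. It can therefore be almost entirely removed by a rejection test that is expensive but rarely performed.

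**Theorem 2 (Total variation).** *Let $d\ge1$ and $0<\varepsilon\le1/2$. There is a sampler that, for every $f\in\mathcal F_d$, satisfies $\mathrm{TV}(P_f,\widehat P_f)\le\varepsilon$ and makes at most $C\,d^{5/3}\log^2(d/\varepsilon)$ bit queries in expectation.*

*Proof.* See Appendices A and B. ∎

### C. Lower Bounds

**Theorem 3 (Queries and rounds).** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $Q,K$ be positive integers such that*
$$
\text{(i)}\ \ Q\le \frac{c\,d^{3/2}}{\log^2d}\qquad\text{or}\qquad\text{(ii)}\ \ K\le\frac{c\,d}{\log d\,\log(Q+d)} .
$$
*For every sampler using entry queries, there is a $C^\infty$ drift $f\in\mathcal F_d$ for which both statements below hold.*

*(a) If the sampler has budget $(Q,K)$, then $\mathrm{KL}(P_f\|\widehat P_f)\ge c\,d/\log d$.*

*(b) If $\mathrm{TV}(P_f,\widehat P_f)\le1/2$, then the sampler exceeds $Q$ queries or $K$ rounds with probability at least $1/4$.*

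*Proof.* See Appendix C. ∎

Here is the mechanism, ignoring logarithms. In time $\tau$, an oscillating drift gives the state a correlation of order $\sqrt\tau$ with a secret sign vector. This correlation is detectable once $\tau$ exceeds $1/d$. We reveal the next secret only at states that are correlated with the previous one. The SDE then passes through $d$ secrets, while a sampler must read $d\sqrt\tau\approx\sqrt d$ entries of each to keep up. Running such chains at all dyadic time scales prevents the sampler from skipping ahead by a lucky guess.

## III. Related Work

The use of stochastic bits to drive an SDE solver is due to [1]. A step with Gaussian magnitude and biased sign is the skew-symmetric scheme of Iguchi et al. [2]. In (3) the bias is affine in the drift, as in [1], and does not depend on the gap length. Random coordinate methods for Langevin sampling are analysed in [3] under smoothness and log-concavity.

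For bounded measurable drift, Bencheikh and Jourdain [4] proved order $1/2$ in total variation for an Euler scheme with randomised evaluation times. Representing a Duhamel or parametrix series on a random time grid is the idea behind the unbiased estimators of [5–7], and gap densities that are singular at zero appear in [6]. Those estimators carry signed weights. Our scheme replaces each linear weight by a positive product that can be sampled from few bits, and controls the discrepancy uniformly in the dimension.

Rejection sampling of diffusions goes back to Beskos and Roberts [8]. Blanchet and Zhang [9] treated general multivariate diffusions, with infinite expected running time. Blanchet, Jin and Liu [10] obtain expected work linear in the time horizon, with a matching lower bound. Rejection driven by unbiased estimators also underlies the high-accuracy samplers of [11, 12], and we borrow that principle for Theorem 2. Theorem 3 concerns the dimension at a fixed horizon, and it applies to any such method that is accurate over $\mathcal F_d$. Query lower bounds for other tasks include [13], on strong approximation of Langevin dynamics, and [14], on sampling with score oracles.

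Our lower bound combines two known ideas. Sequentially revealed hidden vectors go back to Nemirovski [15]. The approximate index function of Ben-David and Blais [16] exploits the fact that a weak correlation with a hidden string is cheap to obtain from many very noisy observations and expensive to obtain from ordinary queries. The additions here are a realisation of this mechanism inside a Markov SDE with bounded drift, and the multiscale structure needed for relative entropy.

## IV. Advantages and Limits of Stochastic Bits

### A. Stochastic Computing

**Corollary 4.** *Over $\mathcal F_d$, the worst-case number of queries satisfies the bounds in Table I.*

| Access to the drift | $\mathrm{KL}(P_f\Vert\widehat P_f)\le d/\log^2d$ (budget) | $\mathrm{TV}\le1/2$ (expected cost) |
|---|---|---|
| Stochastic bits | $\widetilde\Theta(d^{3/2})$ | $\widetilde\Omega(d^{3/2})$ and $\widetilde O(d^{5/3})$ |
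| Exact entries | $\widetilde\Theta(d^{3/2})$ | $\widetilde\Omega(d^{3/2})$ and $\widetilde O(d^{5/3})$ |
| Vector evaluations, counted in entries | $\widetilde\Theta(d^{2})$ | $\widetilde\Omega(d^{2})$ |

**Table I. Query complexity of sampling (1).** Tildes hide powers of $\log d$.

*Proof.* The first two rows follow from Theorems 1 and 2, and from Theorem 3(i) with $K=Q$. A run with at most $V\le d$ vector evaluations uses at most $dV$ queries and $V$ rounds. Hence Theorem 3(ii) applies whenever $V\le cd/\log^2d$. Conversely, all queries in one round of our scheme are made at the same point. It can therefore be run with one vector evaluation per round. ∎

The first two rows show that, in the entropy criterion, infinite precision saves at most logarithmic factors. The last row covers Euler–Maruyama, stochastic Runge–Kutta methods and every other method built from vector evaluations.

### B. Parallel Time

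By Theorem 3(ii), a sampler with polynomially many queries needs $\Omega(d/\log^2d)$ rounds under either criterion in Table I. Theorem 1 attains $\widetilde O(d)$ rounds in the entropy criterion. For this drift class, then, the sequential nature of simulation suggested in [1] is a theorem. Parallel Picard methods such as [17] avoid it by assuming a controlled Lipschitz constant.

### C. Optimality of the Lazy LRW

One may also take a discretisation itself as the target. Let $P_f^N$ be the law of $X_1$ for the binary LRW
$$
X_{t+1/N}=X_t+N^{-1/2}\xi,\qquad \mathbb E[\xi_i\mid X_t]=N^{-1/2}f_i(X_t,t),\qquad X_0=0, \tag{4}
$$
whose signs are conditionally independent. For this target our bounds nearly match in total variation too.

**Theorem 5 (Sampling the LRW).** *The lazy implementation samples $P_f^N$ exactly, with $d\sqrt N$ bit queries in expectation. Suppose that $d\ge d_0$ and that $N$ is a power of two with $32\le N\le cd/\log^2d$. Then every sampler satisfying $\mathrm{TV}(P^N_f,\widehat P_f)\le1/2$ throughout $\mathcal F_d$ makes at least $c\,d\sqrt N/\log d$ entry queries in expectation for some $f$.*

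*Proof.* The first claim was shown in Section II A. The second is proved in Appendix C. ∎

## V. Discussion

For bounded drifts, stochastic bits give a polynomial saving in queries over every vector method. At the entropy accuracy of Table I the saving is $\sqrt d$, up to logarithms, and no use of drift entries can improve it.

### A. Limitations

We do not determine the total variation exponent for (1), which lies in $[3/2,5/3]$. The entropy lower bound requires an error below $c/\log d$ per dimension, so it does not cover a fixed error per dimension.

The results count queries. The scheme still updates all $d$ coordinates at every node, and it gives up the lattice and Gaussian-free features of [1]. A saving in queries becomes a saving in work only when the drift dominates the cost and one bit is much cheaper than a whole vector.

The hard drifts depend on time, and their derivatives grow with $d$. Drifts with dimension-free regularity may be easier. We assume bounded drift and additive noise throughout, and we have not run experiments.

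### B. Future Work

The main open problem is to close the gap in total variation. It would also be useful to find the complexity as a function of the Lipschitz constant, and to decide whether a walk on a coarse lattice can attain Theorem 1.

## References

[1] S. Duffield, M. Aifer, D. Melanson, Z. Belateche and P. J. Coles. Lattice random walk discretisations of stochastic differential equations. arXiv:2508.20883 (2025).

[2] Y. Iguchi, S. Livingstone, N. Nüsken, G. Vasdekis and R.-Y. Zhang. Skew-symmetric schemes for stochastic differential equations with non-Lipschitz drift: an unadjusted Barker algorithm. arXiv:2405.14373 (2024).

[3] Z. Ding, Q. Li, J. Lu and S. J. Wright. Random coordinate Langevin Monte Carlo. COLT (2021).

[4] O. Bencheikh and B. Jourdain. Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. *SIAM J. Numer. Anal.* 60 (2022).

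[5] V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* 25 (2015).

[6] P. Andersson and A. Kohatsu-Higa. Unbiased simulation of stochastic differential equations using parametrix expansions. *Bernoulli* 23 (2017).

[7] P. Henry-Labordère, X. Tan and N. Touzi. Unbiased simulation of stochastic differential equations. *Ann. Appl. Probab.* 27 (2017).

[8] A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.* 15 (2005).

[9] J. Blanchet and F. Zhang. Exact simulation for multivariate Itô diffusions. arXiv:1706.05124 (2017).

[10] J. Blanchet, J. Jin and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330 (2026).

[11] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342 (2026).

[12] F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022 (2026).

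[13] Y. Cao, J. Lu and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. arXiv:2003.09906 (2020).

[14] Settling the query complexity of diffusion model sampling. arXiv:2612.31494 (2026).

[15] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10 (1994).

[16] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS (2020).

[17] N. Anari, S. Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. COLT (2024).

[18] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12 (1973).

## Appendix A: Expansion of One Stage

Fix an even integer $p\ge4$, and set
$$
H=\frac1{4096\,pd},\qquad \eta=\beta\sqrt d .
$$
For a sufficiently small absolute constant $c_0$, assume
$$
\eta\le\tfrac12,\qquad p^2\eta^2\log(1/\eta)\le c_0. \tag{A1}
$$
In particular $p\eta^2\le1$. Gaussian integration by parts gives $\gamma=\beta-\beta\,\mathbb E\tanh^2(\beta z)$. Thus $0\le\beta-\gamma\le\beta^3$ and $\gamma\ge\beta/2$.

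Shift the stage to $[0,H]$, and let $x$ be its initial state. Let $W$ be a Brownian motion started at $x$, independent of the nodes. Let $R$ and $\widetilde R$ be the densities of the endpoints of the SDE and of the scheme, relative to the law of $W_H$. Norms of these densities are taken under that law. All bounds below are uniform in $x$, $f$ and the stage.

### One step

At a node with drift $\theta\in[-1,1]^d$, the increment (3) divided by $\sqrt s$ has the following density relative to the standard Gaussian:
$$
G_\theta(z)=\prod_{i=1}^d\bigl(1+\theta_i\tanh(\beta z_i)\bigr)=:1+\gamma\,\theta\cdot z+D_\theta(z).
$$
By the choice of $\gamma$, the remainder $D_\theta$ is orthogonal to all affine functions of $z$. It is also affine in each $\theta_i$ separately.

Let $T_\rho F(z)=\mathbb EF(\rho z+\sqrt{1-\rho^2}\,Z)$, with $Z$ standard Gaussian. This operator contracts Gaussian $L^p$ norms and multiplies Hermite components of degree $r$ by $\rho^r$. Nelson's inequality [18] states that $\|T_\rho F\|_p\le\|F\|_2$ when $\rho^2\le1/(p-1)$.

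**Lemma A1.** *For $\theta\in[-1,1]^d$ and $\rho\in[0,1]$, we have $\|\theta\cdot Z\|_p\le\sqrt{pd}$ and $\|T_\rho D_\theta\|_p\le4p^2\eta^2\rho^2$.*

*Proof.* The first bound is the Gaussian moment bound. For the second, put $\chi_i=\tanh(\beta Z_i)$, so that
$$
D_\theta(Z)=\sum_{|S|\ge2}\prod_{i\in S}\theta_i\chi_i+\sum_i\theta_i(\chi_i-\gamma Z_i).
$$
The $\chi_i$ are independent and symmetric, with $|\chi_i|\le\beta|Z_i|$. Expanding the even $p$-th power shows that the norm of the first sum does not decrease when each $\theta_i\chi_i$ is replaced by $\beta Z_i$. By Nelson's inequality, it is therefore at most
$$
\Bigl(\sum_{r\ge2}\tbinom dr(p\beta^2)^r\Bigr)^{1/2}\le\Bigl(\sum_{r\ge2}\frac{(p\eta^2)^r}{r!}\Bigr)^{1/2}\le p\eta^2 .
$$
Since $|\tanh y-y|\le y^2$, we have $\|\chi_i-\gamma Z_i\|_p\le2p\beta^2+\sqrt p\,\beta^3\le3p\beta^2$. Hence $\|D_\theta\|_p\le4p\eta^2$.

If $p\rho^2\ge1$, the claim follows by contraction. Otherwise write $T_\rho=T_{1/\sqrt p}T_{\rho\sqrt p}$. As $D_\theta$ has no components of degree below two,
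$$
\|T_\rho D_\theta\|_p\le\|T_{\rho\sqrt p}D_\theta\|_2\le p\rho^2\|D_\theta\|_2\le4p^2\eta^2\rho^2 .\qquad∎
$$

### The renewal grid

Let $s_1,s_2,\dots$ be independent gaps, with partial sums $\sigma_k$ and $\sigma_0=0$. Define a measure on pairs $(\Delta,s)$ by
$$
\nu=\sum_{k\ge1}\mathrm{Law}(\sigma_k,s_k).
$$

**Lemma A2.** *For Borel $h\ge0$,*
$$
\int\gamma\sqrt s\,h(\Delta)\,d\nu=\int_0^\infty h(\Delta)\,d\Delta,\qquad \int_{\Delta\le H}\frac s\Delta\,d\nu\le C\log(1/\eta). \tag{A2}
$$
*The number $M$ of nodes in a stage satisfies $\mathbb EM\le e^2(1+H/\gamma^2)$.*

*Proof.* Let $U=\sum_{k\ge0}\mathrm{Law}(\sigma_k)$. Let $A_\Delta$ be the distance from $\Delta$ to the last $\sigma_k\le\Delta$. Then
$$
\mathbb E\,h(A_\Delta)=\int_{[0,\Delta]}h(\Delta-r)\bar F(\Delta-r)\,U(dr).
$$
A gap has density $\bar F(s)/(\gamma\sqrt s)$. Consequently, for $\varphi\ge0$,
$$
\int\varphi\,d\nu=\iint\varphi(r+s,s)\frac{\bar F(s)}{\gamma\sqrt s}\,ds\,U(dr)=\int_0^\infty\mathbb E\Bigl[\frac{\varphi(\Delta,A_\Delta)}{\gamma\sqrt{A_\Delta}}\Bigr]d\Delta .
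$$
This proves the identity in (A2).

Each gap exceeds $\gamma^2$ with probability $e^{-2}$. The number of partial sums in an interval of length $\gamma^2$ is thus dominated by a geometric variable, so the interval has $U$-measure at most $e^2$. This bounds $\mathbb EM$. It also gives
$$
\mathbb E\sqrt{A_\Delta}\le e^2\gamma\sum_{k\ge0}\sqrt{k+1}\,e^{-2\sqrt k}\le C\gamma .
$$
Since $A_\Delta\le\Delta$ and $H/\gamma^2\le4/\eta^2$,
$$
\int_{\Delta\le H}\frac s\Delta\,d\nu\le\int_0^H\frac{\min(\sqrt\Delta,C\gamma)}{\gamma\Delta}\,d\Delta\le C\log(1/\eta).\qquad∎
$$

### Chains

Define the weights and their masses
$$
w_1=\sqrt{pd}\,\gamma\sqrt{s/\Delta},\qquad w_2=4p^2\eta^2s/\Delta,\qquad \alpha_e=\int_{\Delta\le H}w_e\,d\nu .
$$
By (A1) and (A2),
$$
\alpha_1=2\sqrt{pdH}=\tfrac1{32},\qquad\alpha_2\le Cp^2\eta^2\log(1/\eta)\le\tfrac1{32}. \tag{A3}
$$

A *chain* $\mathbf c$ is a sequence of $r\ge1$ links $(\Delta_j,s_j,e_j)$, with $0<s_j\le\Delta_j\le H$ and $e_j\in\{1,2\}$. It is *defective* if some $e_j=2$. Give chains the measure
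$$
\mu(d\mathbf c)=\prod_jw_{e_j}(\Delta_j,s_j)\,\nu(d\Delta_j,ds_j).
$$
Chains of length $r$ have mass $(\alpha_1+\alpha_2)^r\le16^{-r}$. Defective chains of length $r$ have mass at most $r\alpha_216^{1-r}$, with equality for $r=1$. The total masses therefore satisfy
$$
\mu_{\rm all}\le\tfrac1{15},\qquad\mu_{\rm def}\le2\alpha_2 .
$$
Under either normalised measure, the mean length is at most $2$.

For a chain, put $t_{r+1}=H$ and $t_j=t_{j+1}-\Delta_j$. If $t_1\le0$, set $\Phi_{\mathbf c}=0$. Otherwise let
$$
\rho_j=\sqrt{s_j/\Delta_j},\qquad\theta_j=f(W_{t_j},t_j),\qquad Z_j=(W_{t_{j+1}}-W_{t_j})/\sqrt{\Delta_j},
$$
and define
$$
\Phi_{\mathbf c}=\prod_{j=1}^r\frac{F_j}{w_{e_j}(\Delta_j,s_j)},\qquad F_j=\begin{cases}\gamma\rho_j\,\theta_j\cdot Z_j,&e_j=1,\\ (T_{\rho_j}D_{\theta_j})(Z_j),&e_j=2.\end{cases}
$$
Let $\widehat\Phi_{\mathbf c}$ be the same product with each vector $\theta_j$ replaced by $d$ fresh bits queried at $(W_{t_j},t_j)$. The product is affine in each entry separately, so $\mathbb E[\widehat\Phi_{\mathbf c}\mid W]=\Phi_{\mathbf c}$.

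In both products, $Z_j$ is a standard Gaussian vector independent of the drift vectors or bits at $t_1,\dots,t_j$ and of the earlier increments. Integrating in the order $j=r,\dots,1$ and using Lemma A1 gives
$$
\|\Phi_{\mathbf c}\|_p\le1,\qquad\|\widehat\Phi_{\mathbf c}\|_p\le1. \tag{A4}
$$

**Lemma A3.** *Almost surely,*
$$
\widetilde R(W_H)-1=\int\mathbb E[\Phi_{\mathbf c}\mid W_H]\,\mu(d\mathbf c),\qquad (\widetilde R-R)(W_H)=\int_{\rm defective}\mathbb E[\Phi_{\mathbf c}\mid W_H]\,\mu(d\mathbf c).
$$
*In particular, $\|\widetilde R-R\|_p\le2\alpha_2$.*

*Proof.* **The scheme.** For a node $t$ with following gap $s$, let $z_t=(W_{t+s}-W_t)/\sqrt s$. Then
$$
\widetilde R(W_H)=\mathbb E\Bigl[\prod_{\text{nodes }t}G_{f(W_t,t)}(z_t)\Bigm|W_H\Bigr]. \tag{A5}
$$
Fix the nodes, write each factor as $1+(G-1)$, and expand over subsets $t_1<\dots<t_r$ of nodes. Given $W_{t_1},\dots,W_{t_r},W_H$, the vectors $z_{t_j}$ are independent with laws $N(\rho_jZ_j,(1-\rho_j^2)I)$. Conditioning on these values therefore replaces the $j$-th factor by
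$$
\gamma\rho_j\,\theta_j\cdot Z_j+(T_{\rho_j}D_{\theta_j})(Z_j).
$$
Now average over the nodes. Read from right to left, they form a renewal process. The expected sum over subsets of size $r$ is thus the integral against $\nu^{\otimes r}$ over $\sum_j\Delta_j<H$. The interchange is justified by (A3) and (A4). This proves the first identity.

**The SDE.** Let $\mathcal E_t$ be the Girsanov exponential of $\int_0^tf(W_u,u)\cdot dW_u$, and let $R_t(W_t)=\mathbb E[\mathcal E_t\mid W_t]$. Then $R_H=R$ and $\|R_t(W_t)\|_2\le e^{dH/2}$.

For bounded $\varphi$, the integrand at time $u$ in the martingale representation of $\varphi(W_t)$ is $\mathbb E[\varphi(W_t)(W_t-W_u)/(t-u)\mid W_u]$. Also $d\mathcal E_u=\mathcal E_uf\cdot dW_u$. Itô's isometry and the Markov property yield
$$
R_t(W_t)=1+\int_0^t\mathbb E\Bigl[R_u(W_u)\,f(W_u,u)\cdot\frac{W_t-W_u}{t-u}\Bigm|W_t\Bigr]du .
$$
After $r$ iterations, the remainder has $L^2$ norm at most $e^{dH/2}(2\sqrt{dH})^r$, which tends to zero. Hence
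$$
R(W_H)-1=\sum_{r\ge1}\int_{\sum\Delta_j<H}\mathbb E\Bigl[\prod_{j=1}^r\frac{\theta_j\cdot Z_j}{\sqrt{\Delta_j}}\Bigm|W_H\Bigr]d\Delta_1\cdots d\Delta_r .
$$
Since $\gamma\rho_j=\gamma\sqrt{s_j}/\sqrt{\Delta_j}$, the identity in (A2) shows that this is exactly the contribution of the non-defective chains. Subtracting proves the second identity, and (A4) gives the norm bound. ∎

## Appendix B: Upper Bounds

### Proof of Theorem 1

Take $p=4$, and let $\eta$ satisfy (A1).

**Negative moments.** Jensen's inequality gives $\mathbb ER^{-2}\le\mathbb E\mathcal E_H^{-2}\le e^{3dH}$.

For $|a|\le1$, the quantity $1+a\tanh y$ is a convex combination of $e^{y}/\cosh y$ and $e^{-y}/\cosh y$. By convexity and symmetry,
$$
\mathbb E(1+a\tanh\beta z)^{-2}\le\tfrac14\,\mathbb E(1+e^{-2\beta z})^2\le e^{8\beta^2}.
$$
Thus $\mathbb EG_\theta^{-2}\le e^{8\eta^2}$. The event $\{M\le2\mathbb EM\}$ is independent of $W$ and has probability at least $1/2$. Restrict (A5) to this event and apply Jensen's inequality to get
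$$
\mathbb E\widetilde R^{-2}\le4\exp(16\eta^2\,\mathbb EM)\le C .
$$
The last step uses $\eta^2\,\mathbb EM\le e^2(\eta^2+4dH)$, from Lemma A2.

**Local error.** For $a,b>0$ we have $(a-b)\log(a/b)\le(a-b)^2/\sqrt{ab}$. By Cauchy–Schwarz and Lemma A3, the sum of the two relative entropies for one stage is at most
$$
\|R-\widetilde R\|_4^2\,\bigl(\mathbb ER^{-2}\,\mathbb E\widetilde R^{-2}\bigr)^{1/4}\le C\eta^4\log^2(1/\eta).
$$

**Global error.** Both processes are Markov chains at the endpoints of the $J=16384\,d$ stages. The chain rule and data processing, applied in each direction, bound the total by $Cd\,\eta^4\log^2(1/\eta)$. This is at most $\varepsilon d$ if
$$
\eta=c\,\varepsilon^{1/4}/\sqrt{\log(1/\varepsilon)}
$$
with $c$ small. This choice also satisfies (A1).

**Budget.** Draw all gaps from one independent sequence. One gap per stage overshoots, and the others have total length at most $1$. So at most $J+\gamma^{-2}\le C\beta^{-2}$ of the gaps drawn exceed $\gamma^2$.

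Each gap exceeds $\gamma^2$ with probability $e^{-2}$. For a large constant $C_1$, a Chernoff bound shows that more than $K=\lceil C_1\beta^{-2}\rceil$ gaps are drawn with probability at most $e^{-2/\beta^2}\le e^{-2d}$. Each node needs at most one round.

At each node, each coordinate independently requests a bit with probability $\mathbb E\tanh(\beta|z|)\le\beta$. The first $K$ nodes therefore request more than $Q=\lceil2Kd\beta\rceil$ bits with probability at most $e^{-Kd\beta/3}\le e^{-2d}$. Finally $2e^{-2d}\le e^{-d}$, $K\le Cd/\eta^2$ and $Q\le Cd^{3/2}/\eta$. ∎

### Proof of Theorem 2

Let $p\ge4$ be the least even integer with $12288\,pd\,2^{-p}\le\varepsilon$. Then $\log d\le p\le C\log(d/\varepsilon)$. Take $\eta=c_1d^{-1/6}p^{-2}$. For a small absolute constant $c_1$, condition (A1) holds and $\alpha_2\le d^{-1/3}/(32p)$.

**Two estimators.** Let $y$ be a proposed endpoint of the stage. Draw a chain from $\mu/\mu_{\rm all}$, and a Brownian bridge from $x$ to $y$ at the times of the chain. Compute $\widehat\Phi_{\mathbf c}$, clip it to $[-2,2]$, and multiply it by $\mu_{\rm all}$. Call the result $\hat u$. Define $\hat v$ in the same way from the normalised measure on defective chains, with multiplier $-\mu_{\rm def}$.

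Each estimator uses at most $2d$ bits in expectation. Moreover $|\hat u|\le1/2$ and $|\hat v|\le4\alpha_2$. Let $u(y)$ and $v(y)$ be their means given $y$.

When $y$ has the law of $W_H$, (A4) shows that clipping changes $\widehat\Phi_{\mathbf c}$ by at most $2^{1-p}$ in $L^1$. Lemma A3 gives
$$
\|u-(\widetilde R-1)\|_1\le2^{-p},\qquad\|v-(R-\widetilde R)\|_1\le2^{-p}. \tag{B1}
$$

**Rejection.** Using copies of the estimators that are independent given $y$, put
$$
\Xi=\hat v\sum_{k=0}^p\prod_{l=1}^k(-\hat u_l).
$$
Then $|\Xi|\le\lambda:=8\alpha_2\le1/4$. Propose $y$ by one stage of the scheme, accept it with probability $(1+\Xi)/(1+\lambda)$, and repeat until acceptance.

The acceptance probability is always at least $1-2\lambda\ge1/2$. We draw the deciding uniform variable first, and compute $\Xi$ only if it exceeds $1-2\lambda$.

**Error.** Let $h(y)=\mathbb E[\Xi\mid y]$, so that $(1+u)h=v\,(1-(-u)^{p+1})$. The accepted point has density proportional to $\widetilde R(1+h)$, and
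$$
\widetilde R(1+h)-R=(\widetilde R-1-u)h+\bigl(v-(R-\widetilde R)\bigr)-v(-u)^{p+1}.
$$
By (B1), this has $L^1$ norm at most $3\cdot2^{-p}$. Normalising at most doubles the $L^1$ distance, so the stage has total variation error at most $3\cdot2^{-p}$. Summing over the $4096\,pd$ stages gives at most $\varepsilon$.

**Cost.** By Lemma A2, the expected number of bits in a proposal is at most
$$
d\beta\,\mathbb EM\le C\bigl(\eta\sqrt d+\sqrt d/(p\eta)\bigr)\le Cp\,d^{2/3}.
$$
The test adds at most $2\lambda\cdot2d(p+1)\le Cd^{2/3}$ in expectation. A stage needs at most two trials on average. By Wald's identity, the total over all stages is at most $Cp^2d^{5/3}$. ∎

## Appendix C: Lower Bounds

Throughout, $d$ is sufficiently large. Set $\kappa=e^{-8}/96$ and $m=\lfloor d/(2\log_2d)\rfloor$. Let $n=2^L\ge2$ satisfy
$$
n\log(Q+d)\le\kappa^2m/128. \tag{C1}
$$
Then $n\le d$ and $2Lm\le d$.

### The random drift

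A *block* of level $l\in\{1,\dots,L\}$ is a half-open dyadic subinterval of $[0,1)$ of length $2^{-l}$. Give each level two *registers* of $m$ coordinates, with all registers disjoint. Successive blocks of a level use its two registers alternately.

Each block $I$ has an independent uniform *key* $a^I\in\{-1,1\}^m$, indexed by its register. Put
$$
\omega_I=\frac2{\sqrt{|I|}},\qquad b_I=\kappa\sqrt{|I|},\qquad S_I(x)=-\frac1m\sum_ia_i^I\cos(\omega_Ix_i).
$$

The *slot* of a time $t$ is $\lfloor nt\rfloor\in\{0,\dots,n\}$. Slot $k$ *tests* the block $[t_0,t_0+\tau)$ if $t_0+\tau\le k/n<t_0+2\tau$. Thus it tests the most recently completed block of each level, when there is one. A point $x$ is *open at slot $k$* if $S_I(x)>b_I$ for every block $I$ tested by $k$. Let $\mathcal G$ be the set of points open at slot $n$.

Fix two smooth functions with values in $[0,1]$. The function $\zeta$ vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. The function $\psi$ is $1$-periodic, vanishes near the integers and equals one on $[1/4,3/4]$. Define the gates
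$$
\Gamma_k(x)=\prod_{I\text{ tested by }k}\zeta\bigl(S_I(x)/b_I\bigr).
$$
For $t\in I$ and $i$ in the register of $I$, set
$$
f_i(x,t)=\psi(nt)\,\Gamma_{\lfloor nt\rfloor}(x)\,a_i^I\sin(\omega_Ix_i). \tag{C2}
$$
All other entries are zero. This drift belongs to $\mathcal F_d$ and is smooth with bounded derivatives. It vanishes unless $x$ is open at the slot of $t$.

### The process passes every test

**Lemma C1.** *Averaged over the keys, $P_f(\mathcal G)\ge1-d^{-2}$. The same holds for $P_f^N$ when $N=16n$.*

*Proof.* Let $Y$ solve (1) with all gates replaced by one. Its coordinates, together with their key bits, are independent. Fix a block $I=[t_0,t_0+\tau)$ and a coordinate of its register, and drop their indices. Put
$$
q(t)=\mathbb E[-a\cos\omega Y_t],\qquad v(t)=\mathbb E\cos2\omega Y_t .
$$
The sign $a$ is independent of $Y_{t_0}$, so $q(t_0)=0$.

**Mean signal.** Itô's formula gives $|v'+2\omega^2v|\le2\omega$. Hence
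$$
|v(t)|\le e^{-2\omega^2(t-t_0)}+1/\omega. \tag{C3}
$$
For $t\ge t_0+\tau/4$, this is at most $e^{-2}+1/2<2/3$, so $\mathbb E\sin^2\omega Y_t\ge1/6$. Up to time $t_0+2\tau$, Itô's formula also gives
$$
q'=-\tfrac12\omega^2q+\omega\,\psi(nt)\,\mathbf 1_I(t)\,\mathbb E\sin^2\omega Y_t .
$$
Within $[t_0+\tau/4,t_0+\tau)$, the set where $\psi(nt)=1$ has measure at least $\tau/4$. Therefore, for $t\in[t_0+\tau,t_0+2\tau]\cap[0,1]$,
$$
q(t)\ge e^{-4}\omega\tau/24\ge4b_I. \tag{C4}
$$

**Concentration.** At each such time, Hoeffding's inequality and (C1) give
$$
\mathbb P\bigl(S_I(Y_t)<3b_I\bigr)\le e^{-mb_I^2/2}\le d^{-64}.
$$
Take a union bound over the at most $2d$ blocks and over times that are multiples of $1/(nd^4)$.

By the reflection principle, with probability at least $1-4d^6e^{-d/8}$, no coordinate moves more than $d^{-3/2}$ from its value at the preceding grid time. The corresponding change in $S_I$ is at most $\omega_Id^{-3/2}\le b_I$.

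Thus, with probability at least $1-d^{-2}$, we have $S_I(Y_t)\ge2b_I$ whenever the slot of $t$ tests $I$. On this event every gate equals one along $Y$, and $Y_1\in\mathcal G$. The drift is Lipschitz, so the integral equation (1) has a unique solution for each Brownian path. Hence $X=Y$ on this event.

**The lattice walk.** For (4), put $\delta=N^{-1/2}$, so that $\omega\delta\le1/2$. The differential relations become
$$
|v(t+\delta^2)|\le\cos(2\omega\delta)|v(t)|+\delta\sin(2\omega\delta),
$$
$$
q(t+\delta^2)=\cos(\omega\delta)\,q(t)+\delta\sin(\omega\delta)\,\psi(nt)\,\mathbf 1_I(t)\,\mathbb E\sin^2\omega Y_t .
$$
Since $\cos(2\omega\delta)\le e^{-2\omega^2\delta^2}$ and $\delta\cot(\omega\delta)\le1/\omega$, the bound (C3) still holds. At least $N\tau/4$ steps in the last three quarters of $I$ have $\psi=1$. Using $\cos y\ge e^{-y^2}$ and $\sin y\ge y/2$ on $[0,1/2]$, we obtain $q(t)\ge e^{-8}\omega\tau/48=4b_I$ in place of (C4).

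Apply Hoeffding's inequality at the $N+1$ step times. Drive the gated and ungated walks by the same uniform variables. They agree as long as all gates equal one, which completes the proof. ∎

### A cheap sampler does not

**Lemma C2.** *Suppose that $Q\le\kappa m\sqrt n/4$ or $K+1\le n/2$. Averaged over the keys, the probability that a sampler uses at most $Q$ entry queries and $K$ rounds and outputs a point of $\mathcal G$ is at most $e^{-\kappa^2m/128}$.*

*Proof.* Fix the sampler's internal randomness, and abort any run that would exceed either limit. Queries at time $1$ return zero and can be ignored. Treat the output as one extra query, in slot $n$ and in a round of its own. Number the queries in order, from $1$ to at most $Q+1$.

**The record.** The *frontier* is the largest slot in which an open point has been queried so far, and is initially $0$. For each round that advances the frontier, record the number of the first open query in the new frontier slot. The resulting *record* is a subset of $\{1,\dots,Q+1\}$ of size at most $n$. There are at most $(Q+2)^n$ possible records.

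**A simulated run.** Fix one such subset $D$, independently of the keys. Run the sampler with a simulated frontier, initially $0$, handling each round as follows.

1. If the round contains no query numbered in $D$, leave the frontier unchanged. If it contains exactly one, and its slot $k$ is beyond the frontier, advance the frontier to $k$ and read all keys of blocks ending by time $k/n$. In any other case, abort.
2. Answer queries beyond the frontier with $0$, reading nothing. Answer all other queries correctly. Their gates involve only keys already read. By (C2), each answer needs at most one further key bit, from a block containing the query time.

Whenever the true record is $D$, the simulated and true runs coincide. In the simulated run, conditionally on the history, the unread key bits are independent uniform signs.

**Challenges.** Consider an advance from slot $k'$ to slot $k$, made by a query at $x$, and let $g=k-k'$. We assign to it a *challenge block* $I$ that is tested by $k$.

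- If $g\ge2$, let $w$ be the largest power of two with $2w\le g$. Take the tested block of length $w/n>g/(4n)$. It starts no earlier than $(k-2w+1)/n\ge(k'+1)/n$. Hence none of its key has been read.
- If $g=1$, take $I=[k'/n,k/n)$. Any bits of its key read so far were read one per query. Call the advance *paid* if there are more than $mb_I/2$ of them.

All other advances are *unpaid*. At an unpaid advance, $x$ and $I$ are determined by the history, and the known bits contribute at most $b_I/2$ to $S_I(x)$. Hoeffding's inequality gives
$$
\mathbb P\bigl(S_I(x)>b_I\mid\text{history}\bigr)\le e^{-mb_I^2/8}=e^{-\kappa^2m|I|/8}.
$$
By successive conditioning, the product
$$
\Pi=\prod_{\text{unpaid advances}}\mathbf 1\{S_I(x)>b_I\}\,e^{\kappa^2m|I|/8}
$$
has expectation at most $1$.

**Counting.** Distinct advances have distinct challenge blocks. Each paid advance therefore accounts for more than $\kappa m/(2\sqrt n)$ queries of its own. There is also at most one advance per round. Under either hypothesis of the lemma, at most $n/2$ advances are paid.

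Suppose that the true record is $D$ and the output lies in $\mathcal G$. Then the frontier reaches $n$, and every challenge is passed. Paid advances move one slot each, so the unpaid ones cover at least $n/2$ slots. Their challenge blocks have total length at least $1/8$, and so $\Pi\ge e^{\kappa^2m/64}$.

By Markov's inequality, this event has probability at most $e^{-\kappa^2m/64}$. Summing over $D$ and using (C1) gives
$$
(Q+2)^ne^{-\kappa^2m/64}\le e^{-\kappa^2m/128}.\qquad∎
$$

### Proofs of Theorems 3 and 5

We choose $n$ as follows.

- In Theorem 3(i), take the largest power of two with $n\log d\le\kappa^2m/256$. Then $n$ is of order $d/\log^2d$, and $\kappa m\sqrt n/4$ is of order $d^{3/2}/\log^2d$.
- In Theorem 3(ii), take the least power of two with $n\ge2K+2$. Then $n\le8K$.
- In Theorem 5, take $n=N/16$ and $K=Q=\lfloor\kappa m\sqrt n/4\rfloor$.

In the first and third cases, $Q+d\le d^2$. For small enough $c$, each choice satisfies (C1) and one hypothesis of Lemma C2.

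Let $P$ be the target law, either $P_f$ or $P_f^N$. Apply Markov's inequality to both lemmas. There is then one choice of keys for which
$$
P(\mathcal G)\ge1-3d^{-2},\qquad\widehat P_f(\mathcal G)\le3e^{-\kappa^2m/128}+\pi_f ,
$$
where $\pi_f$ is the probability that the sampler exceeds $Q$ queries or $K$ rounds.

If $\pi_f\le e^{-d}$, data processing gives
$$
\mathrm{KL}(P\|\widehat P_f)\ge P(\mathcal G)\log\frac1{\widehat P_f(\mathcal G)}-\log2\ge\frac{c\,d}{\log d}.
$$
This is Theorem 3(a).

If $\mathrm{TV}(P,\widehat P_f)\le1/2$, then $\pi_f\ge1/4$ for large $d$. This is Theorem 3(b). In the setting of Theorem 5 we have $K=Q$, so the expected number of queries is at least $Q/4\ge c\,d\sqrt N/\log d$. ∎
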